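\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sr}{signrk}
\DeclareMathOperator{\VC}{\textnormal{\textsc{vc}}}
\DeclareMathOperator{\LR}{\textnormal{\textsc{lr}}}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

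\title{Sign-Rank under Joins: VC Dimension and the Failure of Additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The join of two concept classes labels two disjoint domains independently. Recent work describes how joins affect the $\ZZ_2$-index and the list replicability number, two lower bounds on sign-rank. We ask how much joining with a class $\cC$ must increase sign-rank itself.

We show that the least possible increase is exactly the VC dimension of $\cC$. In particular, joining with a finite projective plane, whose sign-rank is polynomial in its size, can add only two dimensions.

We then show that additivity fails by constant factors. Two classes of sign-rank about $N/2$ and $N$ can have a join of sign-rank about $N$, and two copies of one class can need only $1.92$ times the dimension of a single copy. Both examples can be chosen with list replicability number at most $3$. If one class may be partial, the saving approaches the largest possible factor of two.
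\end{abstract}

\section{Introduction}

This paper concerns the number of dimensions needed to represent two unrelated classification problems by one halfspace. Giving each problem its own coordinates always works, and we show that it can be far from optimal. For every problem, we determine the least number of dimensions that it can add to another. We also construct pairs of problems for which a constant fraction of all the dimensions can be saved.

\paragraph{Sign-rank.}
Concept classes and their domains are finite and nonempty throughout. Vectors $\{v_x\in\RR^d\}_{x\in\cX}$ \emph{realize} a concept $c\in\{\pm1\}^\cX$ if some $u\in\RR^d$ satisfies
\[
c(x)\inp{u}{v_x}>0\qquad\text{for all }x\in\cX .
\]
The \emph{sign-rank} $\sr(\cC)$ of a class $\cC\subseteq\{\pm1\}^\cX$ is the least $d$ for which one family of vectors in $\RR^d$ realizes every $c\in\cC$. For a partial concept $c\in\{\pm1,\star\}^\cX$, the inequality is required only where $c(x)\ne\star$. Classes are total unless we say otherwise.

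The oldest lower bound on sign-rank is the VC dimension $\VC(\cC)$, the largest size of a set on which $\cC$ attains all sign patterns~\cite{PS86}. It can be very weak. The lines of a projective plane with $N$ points form a class of VC dimension $2$ and sign-rank at least $N^{1/4}$~\cite{AMY16}.

\paragraph{Joins.}
The \emph{join} of classes $\cC$ and $\cD$ over disjoint domains is
\[
\cC*\cD\coloneqq\{c\sqcup g: c\in\cC,\ g\in\cD\}.
\]
In $\cC*\cC$, the two factors use disjoint copies of the domain. VC dimension is additive under joins. Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT26} studied joins for two topological lower bounds on sign-rank, the $\ZZ_2$-index and the list replicability number. They recorded the first of the following inequalities and proved the second:
\[
\Ind_{\ZZ_2}(\cC*\cD)\le\Ind_{\ZZ_2}(\cC)+\Ind_{\ZZ_2}(\cD)+1,
\qquad
\LR(\cC*\cD)\le\LR(\cC)+\LR(\cD).
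\]
We use these two parameters only for comparison, and refer to their paper for the definitions.

\paragraph{The sign-rank of a join.}
Placing two realizations in orthogonal subspaces gives
\begin{equation}\label{eq:trivial}
\max\{\sr(\cC),\sr(\cD)\}\le\sr(\cC*\cD)\le\sr(\cC)+\sr(\cD).
\end{equation}
The upper bound can be off by one, since two classes of affine halfspaces can share a constant coordinate. As the two parts of a concept are chosen independently, one might expect that little else can be shared. To our knowledge, no larger saving was known, and the following question has not been studied: \emph{how many dimensions must a given class add when it is joined to another?}

\subsection{Our results}

\subsubsection{The least cost of a class is its VC dimension.}
Our main theorem answers the question for every class.

\begin{theorem}[VC dimension is the least increase in sign-rank]\label{thm:main}
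For every concept class $\cC\subseteq\{\pm1\}^\cX$,
\[
\min_{\cD}\bigl(\sr(\cC*\cD)-\sr(\cD)\bigr)=\VC(\cC).
\]
If $k=\VC(\cC)$, the minimum is attained by an explicit class on at most $(2^{k+10}|\cX|)^{k+2}$ points.
\end{theorem}

That the increase is at least $\VC(\cC)$ follows from a standard convexity argument. The content of the theorem is that some $\cD$ absorbs all the remaining sign-rank of $\cC$, whatever its cause.

\begin{corollary}
Let $\cC$ be the class of lines of a projective plane with $N$ points, so that $\sr(\cC)\ge N^{1/4}$. There is a class $\cD$ on $O(N^4)$ points with $\sr(\cC*\cD)=\sr(\cD)+2$.
\end{corollary}

Topological obstructions are absorbed as well. The $m\times2^m$ matrix containing all possible columns has VC dimension $\lfloor\log_2m\rfloor$, while its index and list replicability number are $\Omega(m)$~\cite{CMW25,BHHLT26}. Thus neither parameter can replace VC dimension in the inequality $\sr(\cC*\cD)\ge\sr(\cD)+\VC(\cC)$.

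\subsubsection{Additivity fails by constant factors.}
In Theorem~\ref{thm:main}, the sign-rank of $\cD$ is much larger than that of $\cC$. A class can also be absorbed, up to lower-order terms, by a class of only twice its sign-rank.

\begin{theorem}[A saving of one third]\label{thm:third}
For every sufficiently large even $N$, there are classes $\cC$ and $\cD$, each on $N$ points, with
\[
\sr(\cC)>N/2,\qquad \sr(\cD)\ge N-O(N^{2/5}),\qquad \sr(\cC*\cD)\le N+O(N^{4/5}).
\]
\end{theorem}

A smaller saving is possible when the two classes are the same.

\begin{theorem}[Two copies cost less than twice one copy]\label{thm:copies}
There are classes $\cC$ of arbitrarily large sign-rank with $\sr(\cC*\cC)\le1.92\,\sr(\cC)$.
\end{theorem}

If one factor may be partial, then the lower bound in \eqref{eq:trivial} is asymptotically tight even when the two sign-ranks are nearly equal.

\begin{theorem}[The optimal saving for partial classes]\label{thm:partial}
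For every $\varepsilon>0$, there are a total class $\cC$ and a partial class $\cD$, both of arbitrarily large sign-rank, with
\[
\sr(\cC*\cD)\le(1+\varepsilon)\min\{\sr(\cC),\sr(\cD)\}.
\]
\end{theorem}

\subsubsection{The failure persists at bounded list replicability.}
Call a class \emph{$K_{2,2}$-free} if any two of its concepts have at most one positive point in common. Such a class has VC dimension at most $2$. The learner for projective planes in~\cite[Theorem~3.2]{BHHLT26} uses only this property. Hence a $K_{2,2}$-free class has list replicability number at most $3$, and index at most $5$ by~\cite[Theorem~1.1]{BHHLT26}.

\begin{theorem}[Transfer to $K_{2,2}$-free classes]\label{thm:transfer}
For every class $\cC$, there is a $K_{2,2}$-free class $\cC'$ such that $\sr(\cC')\ge\sr(\cC)$ and
\[
\sr(\cC'*\cD)\le\sr(\cC*\cD)+6\qquad\text{for every class }\cD.
\]
Consequently, the sign-rank inequalities in Theorems~\ref{thm:third} and~\ref{thm:copies} can be satisfied by $K_{2,2}$-free classes over larger domains.
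\end{theorem}

\subsection{Technical overview}

\paragraph{Absorbing a class.}
For Theorem~\ref{thm:main}, view a distribution realizable by $\cC$ as a signed vector $z\in\RR^\cX$. The domain $\cY$ of $\cD$ is a large set of linear forms on $\RR^\cX$. The class $\cD$ consists of all sign patterns on $\cY$ \emph{except} those produced by such vectors $z$. Linear programming duality then realizes $\cC*\cD$ in dimension $|\cY|$.

A realization of $\cD$ in dimension $|\cY|-k-1$ would have a $(k+1)$-dimensional space of linear dependencies. The signs of each dependency are missing from $\cD$, so they encode a realizable vector $z$. There are enough forms in $\cY$ to make this decoding behave almost linearly. We can therefore carry out Gaussian elimination on the decoded vectors, and the $k+1$ pivots form a set shattered by $\cC$.

\paragraph{Saving a constant fraction.}
For Theorems~\ref{thm:third} and~\ref{thm:copies}, we interleave the two domains on the moment curve. The dimension needed then depends only on correlations between the concepts of the two classes. For Theorem~\ref{thm:third}, we take $\cC$ random and let $\cD$ contain all concepts whose correlations with $\cC$ are small. The Borsuk--Ulam theorem shows that $\cD$ has nearly full sign-rank. For Theorem~\ref{thm:copies}, we sample exponentially many concepts and delete those that are too correlated with earlier ones. For Theorem~\ref{thm:partial}, we realize $\cC$ so that its dual cones overlap little, and place $\cD$ in their complement.

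\subsection{Related work}

\paragraph{Sign-rank.}
The moment curve upper bound and the counting lower bound that we use are due to Alon, Frankl, and R\"odl~\cite{AFR85}. Alon, Moran, and Yehudayoff~\cite{AMY16} applied counting to random subsets of lines, and Hatami, Hatami, Pires, Tao, and Zhao~\cite{HHPTZ22} used sparse random modifications of structured matrices to show the limits of known lower bound methods. Theorem~\ref{thm:transfer} adapts these constructions. It also uses the known device of overriding entries with a large multiple of a square; see~\cite{HHPTZ22,GHIS25}. Sign-rank under intersection, a different composition, is studied in~\cite{BMT19,BJ26}.

\paragraph{Topological methods.}
Hatami, Hosseini, and Meng~\cite{HHM23} applied the Borsuk--Ulam theorem to sign-rank, and Frick, Hosseini, and Vasileuski~\cite{FHV26} developed this into the index bound. The partial class in Theorem~\ref{thm:partial} is a subclass of a discretized large-margin class of the kind considered in~\cite{HHM23}. We pass from bounded overlap to a low-dimensional odd map by general position, as in~\cite[Theorem~3.1]{BHHLT26}.

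\paragraph{Direct sums.}
Joins appear in work on information complexity~\cite{NSY18} and spherical dimension~\cite{CMW25}. Zhang~\cite{Zha26} computed the list replicability number of joins of graph orientation classes. Hanneke, Moran, and Waknine~\cite{HMW24} posed direct sum questions in learning for a different operation, which multiplies the domains and the label sets. Classical failures of additivity for other notions of rank include border rank~\cite{Sch81} and tensor rank~\cite{Shi19}.

\subsection{Concluding remarks and open problems}

\paragraph{Two total classes.}
Theorem~\ref{thm:partial} is optimal, but Theorem~\ref{thm:third} leaves a gap between $3/2$ and $2$.

\begin{problem}
As $\sr(\cC*\cD)\to\infty$, how large can $(\sr(\cC)+\sr(\cD))/\sr(\cC*\cD)$ be for total classes? How large can it be when $\cC=\cD$?
\end{problem}

\paragraph{Many classes.}
Iterating Theorem~\ref{thm:main} does not give an unbounded ratio, because each absorbing class is much larger than the last.

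\begin{problem}
Is there an absolute constant $\alpha>0$ with $\sr(\cC_1*\dots*\cC_n)\ge\alpha\sum_i(\sr(\cC_i)-1)$ for all classes $\cC_1,\dots,\cC_n$?
\end{problem}

\section{Preliminaries}

This section states the tools from convexity, counting, and topology that the proofs need. We write $t_+=\max\{t,0\}$, and $\one_x$ for the standard basis vector indexed by $x$. We use Hoeffding's inequality in the following form: if $g\in\{\pm1\}^N$ is uniform, then $\Pr[\inp{a}{g}>t]\le\exp(-t^2/(2\|a\|_2^2))$ for all $a\ne0$ and $t>0$.

\subsection{Duality}

\begin{theorem}[Gordan]\label{thm:gordan}
Vectors $\{v_x\}$ realize a total or partial concept $c$ if and only if no nontrivial nonnegative combination of the vectors $c(x)v_x$, over the points with $c(x)\neq\star$, equals zero.
\end{theorem}

When the vectors are fixed, $\cone(c)$ denotes the closed cone of all nonnegative combinations of these $c(x)v_x$. If $c$ is realized, then $\cone(c)\cap-\cone(c)=\{0\}$.

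\subsection{Counting}

Let $1\le r\le N$. Vectors $v_1,\dots,v_N\in\RR^r$ are in \emph{general position} if any $r$ of them are linearly independent. By Cover's theorem~\cite{Cov65}, such vectors realize exactly
\[
T(N,r)\coloneqq2\sum_{i=0}^{r-1}\binom{N-1}{i}\le2\left(\frac{eN}{r}\right)^r
\]
total concepts. Let $\fH(N,r)$ be the family of all classes of $T(N,r)$ concepts that arise in this way. A realization survives small perturbations, so every class on $N$ points of sign-rank at most $r$ is contained in a member of $\fH(N,r)$. The next lemma is the counting argument of~\cite{AFR85}.

\begin{lemma}\label{lem:count}
Let $N\ge11$ and $1\le r<N$.
\begin{enumerate}
\item[(i)] $|\fH(N,r)|\le\min\{2^N,N^r\}^{rN}$.
\item[(ii)] If $\cH\subseteq\{\pm1\}^N$ has $|\cH|\ge2T(N,r)$, then $N^3$ independent uniform samples from $\cH$ form a class of sign-rank greater than $r$ with probability at least $1-2^{-N^2}$.
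\end{enumerate}
\end{lemma}

\begin{proof}
By the theorems of Gordan and Carath\'eodory, the realized concepts are determined by the signs of the linear dependencies among $(r+1)$-tuples of the vectors. By Cramer's rule, these are determined by the signs of the $\binom Nr$ maximal minors. Warren's theorem~\cite{War68} states that $m\ge\ell$ real polynomials of degree at most $r$ in $\ell$ variables attain at most $(4erm/\ell)^\ell$ sign vectors in $\{\pm1\}^m$. Apply it with $\ell=rN$ and $m=\min\{2^N,N^r\}$, repeating minors as needed. Since $4e<N$, this gives (i).

For (ii), a fixed member of $\fH(N,r)$ contains all the samples with probability at most $2^{-N^3}$, and there are at most $2^{N^3-N^2}$ members.
\end{proof}

\subsection{Odd maps}

A map $\Phi$ on a sphere is \emph{odd} if it is continuous and $\Phi(-z)=-\Phi(z)$.

\begin{theorem}[Borsuk--Ulam; see \cite{Mat03}]\label{thm:BU}
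If $d<n$, then every odd map from the unit sphere of $\RR^n$ to $\RR^d$ has a zero.
\end{theorem}

\begin{lemma}\label{lem:compress}
If each value of an odd map $\Phi$ into $\RR^M$ has at most $s$ nonzero coordinates, then some odd map into $\RR^s$ has the same zeros as $\Phi$.
\end{lemma}

\begin{proof}
Compose $\Phi$ with an $s\times M$ Vandermonde matrix with distinct nodes. Any $s$ or fewer columns of this matrix are linearly independent.
\end{proof}

\section{The least increase in sign-rank}

In this section, we prove Theorem~\ref{thm:main}. Fix $\cC\subseteq\{\pm1\}^\cX$ and let $k=\VC(\cC)$.

\subsection{VC dimension lower bounds the increase}

\begin{lemma}\label{lem:lower}
Every class $\cD$ satisfies $\sr(\cC*\cD)\ge\sr(\cD)+k$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Take a realization of $\cC*\cD$ in $\RR^d$ and a set $S$ of size $k$ shattered by $\cC$. Define $P\colon\RR^d\to\RR^S$ by $P(u)=(\inp{u}{v_x})_{x\in S}$. For $g\in\cD$, let $Q_g$ be the convex set of all $u$ that give the labels $g$ on the domain of $\cD$.

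The set $P(Q_g)$ meets every open orthant of $\RR^S$. Choose one of its points in each orthant. Every nonzero linear form takes both signs on these points, so they span $\RR^S$ and their convex hull contains $0$. Thus $\ker P$ has dimension $d-k$ and meets every $Q_g$. Projecting the vectors of $\cD$ orthogonally onto $\ker P$ realizes $\cD$ in dimension $d-k$.
\end{proof}

\subsection{The absorbing class}

Set
\[
q\coloneqq2^{k+7},\qquad\eta\coloneqq2/q,\qquad\tau\coloneqq8\eta=2^{-(k+3)}.
\]
Let $\cY$ be the set of nonzero vectors $f\in\ZZ^\cX$ that have at most $k+2$ nonzero entries and satisfy $\|f\|_\infty\le2q$. Then $|\cY|\le((4q+1)|\cX|)^{k+2}\le(2^{k+10}|\cX|)^{k+2}$. Let
\[
Z\coloneqq\bigl\{z\in\RR^\cX:\|z\|_\infty=1\text{ and some }c\in\cC\text{ has }c(x)z(x)\ge0\text{ for all }x\bigr\}.
\]
Up to normalization, this is the space of distributions realizable by $\cC$. Say that a vector $z$ with $\|z\|_\infty=1$ \emph{fits} a concept $g\in\{\pm1\}^\cY$ if $g(f)\inp fz\ge0$ for all $f\in\cY$. Define
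\[
\cD\coloneqq\{g\in\{\pm1\}^\cY:\text{no }z\in Z\text{ fits }g\}.
\]
Since $\cY$ contains every $\pm\one_x$, the all-ones concept belongs to $\cD$.

\begin{lemma}\label{lem:upper}
$\sr(\cC*\cD)\le|\cY|$.
\end{lemma}

\begin{proof}
In $\RR^\cY$, assign $\one_f$ to the point $f\in\cY$ and $v_x\coloneqq-(f(x))_{f\in\cY}$ to the point $x\in\cX$. Let $c\in\cC$ and $g\in\cD$, and suppose that
\[
\sum_x\lambda_xc(x)v_x+\sum_f\mu_fg(f)\one_f=0\qquad\text{with }\lambda,\mu\ge0.
\]
Put $z(x)=\lambda_xc(x)$. Coordinate $f$ of the equation gives $g(f)\inp fz=\mu_f\ge0$. If $z\ne0$, then $z/\|z\|_\infty$ lies in $Z$ and fits $g$, which is impossible. So $z=0$, and hence $\lambda$ and $\mu$ vanish. Now apply Theorem~\ref{thm:gordan}.
\end{proof}

\subsection{The sign-rank of the absorbing class}

It remains to show that $\sr(\cD)\ge|\cY|-k$. We first check that a concept nearly determines the vectors that fit it.

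\begin{lemma}\label{lem:close}
Suppose that $z$ fits $g$, that $z'$ fits $g'$, and that $g$ and $g'$ differ on at most one point. Then $\|z-z'\|_\infty\le\eta$.
\end{lemma}

\begin{proof}
Say that $f$ \emph{separates} $z$ and $z'$ if $\inp fz\inp f{z'}<0$. No $f\in\cY$ does so, since otherwise $g$ and $g'$ would differ at both $f$ and $-f$. This is the only property we use, and it is preserved when both vectors are negated. So we may assume that $z(y)=1$ for some $y\in\cX$.

Let $t=z'(y)$. If $t<0$, then $\one_y$ separates. If $t=0$, choose $x$ with $|z'(x)|=1$, and then $2\cdot\one_y-z'(x)\one_x$ separates. Hence $0<t\le1$.

Suppose that $|z(x)-z'(x)/t|>1/q$ for some $x$, necessarily different from $y$. Then some $j/q$ with $j\in\ZZ$ and $|j|\le q+1$ lies strictly between $z(x)$ and $z'(x)/t$, so $q\one_x-j\one_y$ separates. Therefore $\|z-z'/t\|_\infty\le1/q$. This also gives $1/t=\|z'/t\|_\infty\le1+1/q$, and so $\|z'/t-z'\|_\infty=1/t-1\le1/q$. The triangle inequality finishes the proof.
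\end{proof}

\begin{lemma}\label{lem:rigid}
$\sr(\cD)\ge|\cY|-k$.
\end{lemma}

\begin{proof}
Suppose that vectors $\{w_f\}_{f\in\cY}$ realize $\cD$ in dimension at most $|\cY|-k-1$. Choose a subspace
\[
K\subseteq\Bigl\{a\in\RR^\cY:\sum_fa(f)w_f=0\Bigr\}\qquad\text{with }\dim K=k+1.
\]
We will find $k+1$ points shattered by $\cC$. The first step decodes the vectors of $K$ into $Z$.

\begin{claim}\label{clm:decode}
For every nonzero $a\in K$, there is $z_a\in Z$ such that, for all $f\in\cY$,
\[
|\inp f{z_a}|>\eta\|f\|_1\quad\Longrightarrow\quad a(f)\inp f{z_a}>0 .
\]
\end{claim}

\begin{proof}
By Theorem~\ref{thm:gordan}, a concept $g$ that agrees with $\sign(a)$ on the support of $a$ is not realized by $\{w_f\}$. So $g\notin\cD$, and some vector of $Z$ fits $g$. Fix one such $g$ and one such vector $z_a$.

If $a(f)\ne0$, the implication follows from $g(f)\inp f{z_a}\ge0$. If $a(f)=0$, flip $g$ at $f$. The new concept still agrees with $\sign(a)$ on the support of $a$, so some $z'\in Z$ fits it. Then $\inp f{z_a}\inp f{z'}\le0$, and Lemma~\ref{lem:close} gives
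\[
|\inp f{z_a}|\le|\inp f{z_a-z'}|\le\eta\|f\|_1 .
\]
Thus the hypothesis of the implication fails in this case.
\end{proof}

Fix a choice of $z_a$ for every nonzero $a\in K$. The second step transfers linear independence from the decoded vectors back to $K$.

\begin{claim}\label{clm:triangular}
Let $m\le k+2$. Suppose that nonzero $a_1,\dots,a_m\in K$ and points $x_1,\dots,x_m\in\cX$ satisfy
\[
|z_{a_j}(x_j)|=1\ \text{ for all }j,\qquad|z_{a_j}(x_i)|\le\tau\ \text{ for all }i<j.
\]
Then the points $x_j$ are distinct and the vectors $a_j$ are linearly independent.
\end{claim}

\begin{proof}
The points are distinct because $\tau<1$. Given a nonzero $\alpha\in\RR^m$, choose $\epsilon_j\in\{\pm1\}$ with $\epsilon_j\alpha_j\ge0$, and set
\[
f\coloneqq\sum_{j=1}^m2^{m-j}\epsilon_j\,z_{a_j}(x_j)\,\one_{x_j}\in\cY .
\]
We have $\|f\|_1<2^{k+2}$, so $\tau\|f\|_1<1/2$. For each $j$,
\[
\epsilon_j\inp f{z_{a_j}}\ge2^{m-j}-\sum_{i>j}2^{m-i}-\tau\|f\|_1>\frac12>\eta\|f\|_1 .
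\]
Claim~\ref{clm:decode} gives $\epsilon_ja_j(f)>0$ for all $j$. Hence $\sum_j\alpha_ja_j(f)>0$, and $\sum_j\alpha_ja_j\neq0$.
\end{proof}

We now choose the pivots. For $j=1,\dots,k+1$ in turn, take a nonzero $a_j\in K$ with $a_j(\one_{x_i})=0$ for all $i<j$. This is possible because there are at most $k$ linear conditions. Let $x_j$ be a point with $|z_{a_j}(x_j)|=1$. By Claim~\ref{clm:decode}, we have $|z_{a_j}(x_i)|\le\eta$ for $i<j$, so $S\coloneqq\{x_1,\dots,x_{k+1}\}$ has $k+1$ elements. Moreover,
\begin{equation}\label{eq:visible}
\max_{x\in S}|z_a(x)|>\tau\qquad\text{for every nonzero }a\in K.
\end{equation}
Otherwise we could append $a$ to the sequence, together with a point at which $|z_a|=1$, and Claim~\ref{clm:triangular} would give $k+2$ independent vectors in $K$.

Finally, let $\sigma\in\{\pm1\}^{k+1}$. Choose a nonzero $a\in K$ with
\[
a(\sigma_i\one_{x_i}-\sigma_1\one_{x_1})=0\qquad\text{for }i=2,\dots,k+1.
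\]
Let $z$ be either $z_a$ or $z_{-a}$. Claim~\ref{clm:decode} gives $|\sigma_iz(x_i)-\sigma_1z(x_1)|\le2\eta$ for all $i$. By \eqref{eq:visible}, it follows that $|z(x_1)|>6\eta$. So the numbers $\sigma_iz(x_i)$ are nonzero and have a common sign.

Applying Claim~\ref{clm:decode} with $f=\one_{x_1}$ to both $a$ and $-a$ shows that $z_a(x_1)$ and $z_{-a}(x_1)$ have opposite signs. Hence one of $z_a,z_{-a}$ has sign pattern $\sigma$ on $S$. This vector lies in $Z$, so some concept of $\cC$ equals $\sigma$ on $S$. Thus $\cC$ shatters $S$, which contradicts $\VC(\cC)=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:lower}, the increase is always at least $k$. By Lemmas~\ref{lem:upper} and~\ref{lem:rigid}, it is at most $k$ for the class $\cD$ constructed above.
\end{proof}

\section{Constant-factor savings for total classes}

Both constructions in this section use the same realization. For $c\in\{\pm1\}^N$, define $\tilde c\in\{0,\pm1\}^N$ by
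\[
\tilde c(i)\coloneqq\frac{c(i)+c(i+1)}2,\qquad\text{with indices taken modulo }N.
\]

\begin{lemma}[Interleaving]\label{lem:interleave}
Let $\cC,\cD\subseteq\{\pm1\}^N$ and $t\geq 0$. If $\inp{\tilde c}g\ge-t$ for all $c\in\cC$ and $g\in\cD$, then $\sr(\cC*\cD)\le N+t+1$.
\end{lemma}

\begin{proof}
The number of sign changes in the sequence $c(1),g(1),c(2),g(2),\dots,c(N),g(N)$ is at most
\[
\sum_{i=1}^N\left(\frac{1-c(i)g(i)}2+\frac{1-g(i)c(i+1)}2\right)=N-\inp{\tilde c}g\le N+t.
\]
So some polynomial of degree at most $\lfloor N+t\rfloor$ has these signs at $1,\dots,2N$. Assign the vector $(1,j,\dots,j^{\lfloor N+t\rfloor})$ to the $j$-th point of the sequence.
\end{proof}

\subsection{A saving of one third}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
Set $t=N^{4/5}$, $L=\lceil8N^{2/5}\rceil$, and $M=N^3$. Draw $c_1,\dots,c_M$ independently and uniformly from $\{\pm1\}^N$, and let $\cC$ be the class they form. Since $T(N,N/2)=2^{N-1}$, Lemma~\ref{lem:count} gives $\sr(\cC)>N/2$ with probability $1-o(1)$.

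For $i\ne j$ and fixed $c_j$, the quantity $\inp{\tilde c_i}{\tilde c_j}$ is a linear form in $c_i$ with coefficients in $[-1,1]$. By Hoeffding's inequality and the union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:orthogonal}
|\inp{\tilde c_i}{\tilde c_j}|\le\frac{N^{3/5}}8=\frac{t^2}{8N}\qquad\text{for all }i\ne j.
\end{equation}
Fix a sample with both properties, and let
\[
\cD\coloneqq\{g\in\{\pm1\}^N:|\inp{\tilde c_j}g|\le t\text{ for all }j\}.
\]
This class is nonempty by Hoeffding's inequality, and Lemma~\ref{lem:interleave} gives $\sr(\cC*\cD)\le N+t+1$. We show that $\sr(\cD)\ge N-L$. The following claim is the usual argument for the Johnson bound.

\begin{claim}\label{clm:johnson}
For every $y\in[-1,1]^N$, at most $L$ indices $j$ satisfy $|\inp{\tilde c_j}y|>t/2$.
\end{claim}

\begin{proof}
Suppose that there are $\ell\ge1$ such indices, and sum the corresponding vectors $\sign(\inp{\tilde c_j}y)\,\tilde c_j$. The Cauchy--Schwarz inequality and \eqref{eq:orthogonal} give
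\[
\frac{\ell^2t^2}4<N\left(\ell N+\frac{\ell^2t^2}{8N}\right),
\]
so $\ell<8N^2/t^2\le L$.
\end{proof}

Suppose that $\cD$ is realized in $\RR^{N-L-1}$, by vectors that we may take in general position. Their space $K\subseteq\RR^N$ of linear dependencies has dimension $L+1$, and each nonzero $a\in K$ has at most $L$ zero entries. By compactness, there is $\theta>0$ such that every unit vector $a\in K$ has at most $L$ entries of absolute value below $\theta$. On the unit sphere of $K$, define odd maps $\psi$ and $\Phi$ by
\[
\psi(a)_i\coloneqq\max\{-1,\min\{1,a_i/\theta\}\},
\qquad
\Phi(a)_j\coloneqq\bigl(\inp{\tilde c_j}{\psi(a)}-\tfrac t2\bigr)_+-\bigl(-\inp{\tilde c_j}{\psi(a)}-\tfrac t2\bigr)_+ .
\]

Let $g$ be a concept that agrees with $\sign(a)$ on the support of $a$. By Theorem~\ref{thm:gordan}, we have $g\notin\cD$, so $|\inp{\tilde c_j}g|>t$ for some $j$. Since $\|\psi(a)-g\|_1\le L<t/2$, it follows that $\Phi(a)_j\ne0$. Thus $\Phi$ has no zeros. By Claim~\ref{clm:johnson} and Lemma~\ref{lem:compress}, some odd map from the unit sphere of $K$ to $\RR^L$ has no zeros. This contradicts Theorem~\ref{thm:BU}.
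\end{proof}

\subsection{Two copies of one class}

We prove Theorem~\ref{thm:copies} in the following slightly stronger form. Note that $1.92\cdot\frac23=1.28$.

\begin{theorem}\label{thm:copies2}
For every sufficiently large $N$ divisible by $3$, some $\cC\subseteq\{\pm1\}^N$ satisfies $\sr(\cC)>2N/3$ and $\sr(\cC*\cC)\le1.279N+1$.
\end{theorem}

\begin{proof}
Let $t=0.279N$, and let $V$ be the set of all $c\in\{\pm1\}^N$ for which $\tilde c$ has at most $0.67N$ nonzero entries. Say that $c,g\in V$ \emph{conflict} if $\inp{\tilde c}g<-t$ or $\inp{\tilde g}c<-t$. No concept conflicts with itself, since $\inp{\tilde c}c\ge0$. By Lemma~\ref{lem:interleave}, it suffices to find a conflict-free set $\cC\subseteq V$ that meets $V\setminus\cH$ for every $\cH\in\fH(N,2N/3)$.

We first estimate the sizes of these sets. Let $X$ be binomial with parameters $N-1$ and $1/2$. For fixed $\gamma\in(1/2,1)$, Stirling's formula gives
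\[
\Pr[X\ge\gamma N-O(1)]=e^{-(\kappa(\gamma)+o(1))N},\qquad\kappa(\gamma)\coloneqq\gamma\ln(2\gamma)+(1-\gamma)\ln(2-2\gamma).
\]
The function $\kappa$ is strictly increasing, and $\kappa(2/3)=0.0566\ldots$. The complement of any $\cH\in\fH(N,2N/3)$ has density exactly $\Pr[X\ge2N/3]$ in the cube. The complement of $V$ has density at most $\Pr[X\ge0.67N-1]$, which is exponentially smaller. Hence, for large $N$,
\begin{equation}\label{eq:sizes}
|V|\ge2^{N-1}\qquad\text{and}\qquad|V\setminus\cH|\ge e^{-0.057N}|V|.
\end{equation}

Next, fix $c\in V$. Both $\inp{\tilde c}g$ and $\inp{\tilde g}c=\sum_i\tilde c(i-1)g(i)$ are linear forms in $g$ of squared norm at most $0.67N$. Since $0.279^2/1.34>0.058$, Hoeffding's inequality shows that $c$ conflicts with at most $p|V|$ concepts, where $p\coloneqq4e^{-0.058N}$.

Draw $M=\lfloor1/(8p)\rfloor$ independent uniform samples $c_1,\dots,c_M$ from $V$. Let $\cC$ consist of the samples that conflict with no earlier sample. Then $\cC$ is conflict-free.

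Fix $\cH$, and write $B=V\setminus\cH$ and $\beta=|B|/|V|$. Let $Y_i$ be the number of members of $B$ that conflict with $c_i$, divided by $p|V|$. The $Y_i$ are independent and lie in $[0,1]$. Counting conflicts from the side of $B$ gives $\mathbb E Y_i\le\beta$, and so $\mathbb Ee^{Y_i}\le1+2\beta\le e^{2\beta}$. By Markov's inequality,
\[
\Pr\Bigl[\sum_iY_i\ge\frac\beta{2p}\Bigr]\le e^{2\beta M-\beta/(2p)}\le e^{-\beta/(4p)}.
\]
Call a member of $B$ \emph{available} at step $i$ if it conflicts with none of $c_1,\dots,c_{i-1}$. Outside the event above, at least half of $B$ is available at every step. Whenever at least half is available, the next sample is an available member of $B$ with conditional probability at least $\beta/2$. Therefore
\[
\Pr[\cC\cap B=\varnothing]\le e^{-\beta/(4p)}+(1-\beta/2)^M\le\exp\bigl(-\Omega(e^{0.001N})\bigr),
\]
by \eqref{eq:sizes}. Lemma~\ref{lem:count} bounds the number of choices of $\cH$ by $2^{N^3}$, so the union bound completes the proof.
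\end{proof}

\section{The optimal saving for partial classes}

The class $\cC$ will be a random subclass of a long join. Sampling retains almost all the sign-rank of the join, but leaves dual cones that rarely overlap.

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Fix $m\ge3$ with $m/(m-2)\le1+\varepsilon$. Since $T(A,m)$ is a polynomial of degree $m-1$ in $A$, we can fix $A\ge m$ with $T(A,m)\ge4(eA/(m-2))^{m-2}$. Fix $A$ vectors in general position in $\RR^m$, and let $\cH_0$ be the class of all concepts they realize.

For large $n$, let $\cH$ be the join of $n$ copies of $\cH_0$. It has $N=An$ points. We realize it in $(\RR^m)^n$ with one block of coordinates for each copy, so that the cone of a concept is the product of the cones of its $n$ parts. We have
\[
T(N,(m-2)n)\le2\left(\frac{eA}{m-2}\right)^{(m-2)n}\le\frac{|\cH|}2 .
\]
Let $\cC$ consist of $M=N^3$ independent uniform samples $c_1,\dots,c_M$ from $\cH$. By Lemma~\ref{lem:count}, we have $\sr(\cC)>(m-2)n$ with probability $1-o(1)$. Set $s=\lceil5\log_2n\rceil$.

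\begin{claim}\label{clm:overlap}
With probability $1-o(1)$, every $z\in(\RR^m)^n$ with at least $s$ nonzero blocks lies in $\cone(c_j)\cup-\cone(c_j)$ for fewer than $s$ indices $j$.
\end{claim}

\begin{proof}
Define the \emph{type} of a nonzero $y\in\RR^m$ as $\{h\in\cH_0:y\in\cone(h)\}$. There are at most $J=2^{|\cH_0|}$ types. Since $\cH_0=-\cH_0$ and no type contains both $h$ and $-h$, each type contains at most half of $\cH_0$.

If the claim fails, then there are $s$ blocks, a type for each block, and $s$ signed samples $\pm c_j$ with distinct indices, such that each signed sample lies in the given type on each of these blocks. A fixed choice has probability at most $2^{-s^2}$. So the total probability is at most $(nJ)^s(2M)^s2^{-s^2}\le(2JA^3/n)^s=o(1)$.
\end{proof}

Fix a sample with both properties, and let $Z$ be the union of all the cones $\pm\cone(c_j)$. Let $K\subseteq\RR^{mn}$ be the kernel of an $ms\times mn$ Vandermonde matrix, and let $\Sigma$ be its unit sphere. Then $\dim K=mn-ms$, and every point of $\Sigma$ has more than $s$ nonzero blocks.

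The compact sets $F_j\coloneqq\cone(c_j)\cap\Sigma$ satisfy $F_j\cap-F_j=\varnothing$. By Claim~\ref{clm:overlap}, each point lies in fewer than $s$ of the sets $F_j\cup-F_j$. By compactness, both properties persist when each $F_j$ is replaced by its open $\rho$-neighborhood in $\Sigma$, for some $\rho>0$. Define an odd map $\Phi\colon\Sigma\to\RR^M$ by
\[
\Phi(z)_j\coloneqq(\rho-\dist(z,F_j))_+-(\rho-\dist(-z,F_j))_+,
\]
with $\Phi(z)_j=0$ if $F_j$ is empty. This map has no zero in $Z$, and each of its values has fewer than $s$ nonzero coordinates. By Lemma~\ref{lem:compress}, its zero set $Y$ is also the zero set of an odd map $\Psi\colon\Sigma\to\RR^s$. The set $Y$ is compact, and it is nonempty by Theorem~\ref{thm:BU}.

Choose $0<\delta<\dist(Y,Z)$, and note that $\delta<1$ because $0\in Z$. Let $W\subseteq\Sigma$ be a finite set such that every point of $\Sigma$ is at distance less than $\delta$ from $W$. For $y\in Y$, define a partial concept on $W$ by
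\[
g_y(w)\coloneqq\begin{cases}+1&\text{if }\|w-y\|_2<\delta,\\-1&\text{if }\|w+y\|_2<\delta,\\\star&\text{otherwise,}\end{cases}
\]
and let $\cD\coloneqq\{g_y:y\in Y\}$.

To realize $\cC*\cD$, keep the vectors of $\cC$ and assign each $w\in W$ to itself. A nontrivial nonnegative combination of the vectors $g_y(w)w$ is a positive multiple of a point within distance $\delta$ of $y$. It therefore lies outside $Z$, and cannot cancel any vector of any $\cone(c_j)$. Theorem~\ref{thm:gordan} gives $\sr(\cC*\cD)\le mn$.

Now suppose that $\{v_w\}_{w\in W}$ realizes $\cD$ in $\RR^d$. Define an odd map $\Theta\colon\Sigma\to\RR^d$ by
\[
\Theta(z)\coloneqq\sum_{w\in W}\bigl((\delta-\|w-z\|_2)_+-(\delta-\|w+z\|_2)_+\bigr)v_w .
\]
For $y\in Y$, the vector $\Theta(y)$ is a nontrivial nonnegative combination of the vectors $g_y(w)v_w$, so it is nonzero. Hence $(\Psi,\Theta)\colon\Sigma\to\RR^{s+d}$ has no zeros, and Theorem~\ref{thm:BU} gives $d\ge mn-(m+1)s$. For large $n$, both $\cC$ and $\cD$ thus have sign-rank greater than $(m-2)n$. The theorem follows from the choice of $m$.
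\end{proof}

\section{Transfer to \texorpdfstring{$K_{2,2}$}{K22}-free classes}

We write a random concept of $\cC$ along each of many lines in the plane.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Identify the domain of $\cC$ with $[N]$, and let $m$ be large. The new domain is $[N]\times[(N+1)m]$, of size $n=N(N+1)m$. For each $(a,b)\in[m]^2$, choose $c_{a,b}\in\cC$ independently and uniformly, and define
\[
c'_{a,b}(x,y)\coloneqq\begin{cases}c_{a,b}(x)&\text{if }y=ax+b,\\-1&\text{otherwise.}\end{cases}
\]
Let $\cC'$ be the class of these concepts. It is $K_{2,2}$-free because two lines share at most one point.

Let $r=\sr(\cC)-1$, which we may assume to be positive, and fix $\cH\in\fH(n,r)$. The restriction of $\cH$ to the $N$ points of a line $y=ax+b$ has sign-rank at most $r$, so it omits some concept of $\cC$. Therefore $\Pr[\cC'\subseteq\cH]\le(1-1/|\cC|)^{m^2}$. By Lemma~\ref{lem:count}, there are at most $n^{r^2n}=2^{O(m\log m)}$ choices of $\cH$, where the implied constant depends on $\cC$. Hence, for large $m$, some outcome satisfies $\sr(\cC')>r$.

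Given a realization of $\cC*\cD$, assign the vector $(v_x,1,x,y,x^2,xy,y^2)$ to the point $(x,y)$, and append six zeros to each vector of $\cD$. If $u$ gives the labels $c_{a,b}\sqcup g$, then for large $\Lambda$ the expression
\[
\inp u{v_x}-\Lambda(y-ax-b)^2
\]
has sign $c'_{a,b}(x,y)$. This expression is a linear form in the new vector, and the same form gives the labels $g$ on the domain of $\cD$. Thus $\sr(\cC'*\cD)\le\sr(\cC*\cD)+6$.

For the final assertion, apply the construction to both factors in Theorems~\ref{thm:third} and~\ref{thm:copies2}, using the same class $\cC'$ twice in the latter. The sign-ranks of the factors do not decrease, and that of the join grows by at most $12$. For large $N$, this is absorbed by the term $O(N^{4/5})$ in the first case, and by the gap between $1.279N+1$ and $1.28N$ in the second.
\end{proof}

\begin{thebibliography}{BHHLT26}

\bibitem[AFR85]{AFR85}
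N.~Alon, P.~Frankl, and V.~R\"odl.
Geometrical realization of set systems and probabilistic communication complexity.
In \emph{FOCS}, pages 277--280, 1985.

\bibitem[AMY16]{AMY16}
N.~Alon, S.~Moran, and A.~Yehudayoff.
Sign rank versus VC dimension.
In \emph{COLT}, pages 47--80, 2016.

\bibitem[BHHLT26]{BHHLT26}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak.
Sign-rank, index, and list replicability: connections and separations.
arXiv:2606.18236, 2026.

\bibitem[BJ26]{BJ26}
M.~Bun and M.~Juvekar.
$\mathrm{UPP}^{\mathrm{cc}}$ is not closed under intersection.
arXiv:2610.37634, 2026.

\bibitem[BMT19]{BMT19}
M.~Bun, N.~S. Mande, and J.~Thaler.
Sign-rank can increase under intersection.
arXiv:1903.00544, 2019.

\bibitem[CMW25]{CMW25}
B.~Chornomaz, S.~Moran, and T.~Waknine.
Spherical dimension.
In \emph{COLT}, pages 1259--1313, 2025.

\bibitem[Cov65]{Cov65}
T.~M. Cover.
Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.
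\emph{IEEE Trans. Electronic Computers}, EC-14(3):326--334, 1965.

\bibitem[FHV26]{FHV26}
F.~Frick, K.~Hosseini, and A.~Vasileuski.
A $\ZZ_2$-topological framework for sign-rank lower bounds.
arXiv:2604.01510, 2026.

\bibitem[GHIS25]{GHIS25}
M.~G\"o\"os, N.~Harms, V.~Imbach, and D.~Sokolov.
Sign-rank of $k$-Hamming distance is constant.
ECCC TR25-060, 2025.

\bibitem[HHM23]{HHM23}
H.~Hatami, K.~Hosseini, and X.~Meng.
A Borsuk--Ulam lower bound for sign-rank and its applications.
In \emph{STOC}, 2023.

\bibitem[HHPTZ22]{HHPTZ22}
H.~Hatami, P.~Hatami, W.~Pires, R.~Tao, and R.~Zhao.
Lower bound methods for sign-rank and their limitations.
In \emph{APPROX/RANDOM}, pages 22:1--22:24, 2022.

\bibitem[HMW24]{HMW24}
S.~Hanneke, S.~Moran, and T.~Waknine.
Open problem: direct sums in learning theory.
In \emph{COLT}, 2024.

\bibitem[Mat03]{Mat03}
J.~Matou\v{s}ek.
\emph{Using the Borsuk--Ulam Theorem}.
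Springer, 2003.

\bibitem[NSY18]{NSY18}
I.~Nachum, J.~Shafer, and A.~Yehudayoff.
A direct sum result for the information complexity of learning.
arXiv:1804.05474, 2018.

\bibitem[PS86]{PS86}
R.~Paturi and J.~Simon.
Probabilistic communication complexity.
\emph{J. Comput. System Sci.}, 33(1):106--123, 1986.

\bibitem[Sch81]{Sch81}
A.~Sch\"onhage.
Partial and total matrix multiplication.
\emph{SIAM J. Comput.}, 10(3):434--455, 1981.

\bibitem[Shi19]{Shi19}
Y.~Shitov.
Counterexamples to Strassen's direct sum conjecture.
\emph{Acta Math.}, 222(2):363--379, 2019.

\bibitem[War68]{War68}
H.~E. Warren.
Lower bounds for approximation by nonlinear manifolds.
\emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\bibitem[Zha26]{Zha26}
G.~Zhang.
Sharp logarithmic-product bounds for list replicability of sign matrices.
arXiv:2611.10408, 2026.

\end{thebibliography}

\end{document}
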